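\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\FH}{\hat{f}}
\newcommand{\GC}{\check{g}}
\newcommand{\ATOP}{\hat{\top}}
\newcommand{\ABOT}{\check{\bot}}
\newcommand{\DLE}{\mathrm{D.LE}}
\newcommand{\DLEr}{\mathrm{D.LE}^{r}}
\newcommand{\ov}{\overline}
\newcommand{\pr}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Refutation calculi for basic lattice-based logics: a short proof by doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Refutation calculi: a short proof by doubling}
\institute{}
\maketitle

\begin{abstract}
The refutation display calculi of De Domenico, Greco, Palmigiano, Piazza and
Sabatini generate the invalid sequents of basic normal LE-logics. We give a
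short proof, for every signature, that their rules are sound and that they
refute every invalid sequent without residuals. Two conventions that soundness
requires are made explicit. The proof uses neither cut elimination nor an
analysis of derivations. Eighteen rules are handled at once by multiplying the
free algebra by the two-element lattice, and the two remaining nontrivial rules
by doubling an interval of the free algebra. Decidability of the basic logics
follows.
\keywords{Refutation calculi \and Display calculi \and LE-logics \and
Whitman's condition \and Doubling construction}
\end{abstract}

\section{Introduction}

A refutation calculus gives an inductive description of what a logic does not
prove. De Domenico, Greco, Palmigiano, Piazza and Sabatini \cite{DGPPS}
introduced such a calculus, $\DLEr$, for the basic logic of normal lattice
expansions (LEs) of an arbitrary signature, in the display format of Belnap
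\cite{Belnap}. Their main result has two halves. The rules of $\DLEr$ preserve
invalidity \cite[Theorem 1]{DGPPS}, and $\DLEr$ refutes every sequent without
residuals that the display calculus $\DLE$ fails to derive
\cite[Theorem 2]{DGPPS}.

The difficult half is soundness. The proof in \cite{DGPPS}, which is the only
one we know of, starts from the completeness and cut elimination theorems for
$\DLE$ (cf.~\cite{GJLPT}). It then analyses cut-free derivations up to display
equivalence, with a case for each possible last rule and four subcases for
weakening. This is carried out for one refutation rule and adapted to the
others.

In this paper, we prove both halves without inspecting any derivation.
Soundness comes from two constructions on the free LE $\bF$. Operations on
$\bF\times 2$ give one countermodel scheme for eighteen rules. The two other
nontrivial rules are a form of Whitman's condition for free lattices
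\cite{Whitman}, and we obtain them by doubling an interval of $\bF$. The only
result that we quote without proof in establishing the two theorems is the
basic theorem on concept lattices. The calculus is that of \cite{DGPPS}, with
two conventions spelled out in Remark~\ref{rem:reading}.

Both constructions have precedents. Interval doubling, and its use to prove
Whitman's condition, are due to Day \cite{Day}; for a sequent-based proof of
that condition see \cite{Kowalski}. Santocanale \cite[Section 4]{Santocanale}
defines operators on a product with $2$ to prove a Whitman-like property of
free modal algebras. What we add is a way of lifting operators of any arity and
order-type to the doubled lattice: the lifted operator preserves joins because
its arguments satisfy the condition being proved, so a plain induction on
formulas suffices. For completeness we keep the induction of \cite{DGPPS},
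reduce it to three cases, and remove its use of Cut.

\paragraph{\textbf{Structure of the paper.}}
Section~\ref{sec:prelim} recalls LEs and $\DLE$, and Section~\ref{sec:calc}
presents $\DLEr$. Section~\ref{sec:main} proves soundness, completeness and
decidability. Section~\ref{sec:concl} comments on the method.

\section{Preliminaries}\label{sec:prelim}

The material in this section is standard, and the notation follows
\cite{DGPPS}.

\paragraph{\textbf{Basic normal LE-logics.}}
Fix disjoint sets $\cF$ and $\cG$ of connectives. Each connective $h$ has an
arity $n_h\geq 0$ and an order-type $\ep_h\in\{1,\partial\}^{n_h}$. Formulas are
built from denumerably many atoms using $\bot,\top,\wedge,\vee$ and these
connectives. The superscript $1$ has no effect, while $\partial$ dualizes: it
reverses a lattice, reverses $\leq$, $\vdash$ and $\nvdash$, and exchanges
$\vee$ with $\wedge$ and $\bot$ with $\top$. We write $h(\ov a)[b]_i$ for
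$h(\ov a)$ with $b$ in place of $a_i$.

An \emph{LE} is a bounded lattice $\bA$ with an operation
$h\colon\prod_i\bA^{\ep_h(i)}\to\bA$ for each connective, which in each
coordinate preserves finite joins if $h\in\cF$, and finite meets if $h\in\cG$.
Empty joins and meets are included. An LE is \emph{complete} if its lattice is
complete and the same holds for arbitrary joins and meets. The \emph{basic
logic} $\mathbf{L}_{\mathrm{LE}}$ consists of the sequents $\varphi\vdash\psi$
such that $\varphi\leq\psi$ holds identically in all LEs. By the
Lindenbaum--Tarski construction, this is the logic axiomatized in
\cite[Definition 1]{DGPPS}. Reversing the order and exchanging $\cF$ with $\cG$
turns LEs into LEs; the word `dually' refers to this symmetry.

The next lemma is the familiar canonical extension \cite{GH}. We recall the
argument to keep the paper self-contained.

\begin{lemma}\label{lem:embed}
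Every LE $\bA$ embeds into a complete LE.
\end{lemma}
\begin{proof}
Let $C$ be the concept lattice of the relation $x\cap y\neq\varnothing$ between
filters $x$ and ideals $y$ of $\bA$ (nonempty, possibly improper). By the basic
theorem on concept lattices \cite[Chapter 3]{DP}, $C$ is complete, the filters
name a join-dense subset, the ideals name a meet-dense subset, and $x\leq y$ iff
$x\cap y\neq\varnothing$. The principal filter and ideal of $a$ name the same
element $e(a)$. Since $x\leq e(a)$ iff $a\in x$, and $e(a)\leq y$ iff $a\in y$,
the map $e$ is a bounded lattice embedding.

Let $f\in\cF$, put $\ep_i=\ep_f(i)$, and let $x_i$ range over the filters of
$\bA^{\ep_i}$. The upward closure $f[\ov x]$ of
$\{f(\ov a)\mid a_i\in x_i\text{ for all }i\}$ is a filter. Define
\[
f^C(\ov c)=\textstyle\bigvee\{f[\ov x]\mid x_i\leq^{\ep_i}c_i\text{ for all }i\}.
\]
Then $e$ preserves $f$, as principal filters give the largest joinand. Given
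$i$, an ideal $y$, and $x_k$ for $k\neq i$, let $y_i$ be the set of those $a_i$
such that $f(\ov a)\in y$ for some $a_k\in x_k$ $(k\neq i)$. This is an ideal of
$\bA^{\ep_i}$, because the $x_k$ are directed and $f$ preserves finite joins in
each coordinate. Also, $f[\ov x]\leq y$ iff $x_i\leq^{\ep_i}y_i$. Hence
$f^C(\ov c)\leq y$ iff $c_i\leq^{\ep_i}y_i$ for all choices of
$x_k\leq^{\ep_k}c_k$ $(k\neq i)$. This condition on $c_i$ holds of a join in
$C^{\ep_i}$ iff it holds of each joinand, so $f^C$ preserves all joins in
coordinate $i$. The connectives in $\cG$ are extended dually. \qed
\end{proof}

\paragraph{\textbf{Display calculi for basic normal LE-logics.}}
There are two sorts of \emph{structures}, precedent ($\Pi$) and succedent
($\Sigma$), and $\Upsilon$ ranges over both. Formulas have both sorts. The
structures $\ATOP$ and $\FH(\ov\Upsilon)$, for $f\in\cF$, are precedent, while
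$\ABOT$ and $\GC(\ov\Upsilon)$, for $g\in\cG$, are succedent. An argument has
the sort of the whole structure if its coordinate has order-type $1$, and the
other sort otherwise. We set $\ABOT^\partial=\ATOP$ and $\ATOP^\partial=\ABOT$.
There are further structural connectives $f^\sharp_i$ and $g^\flat_i$, the
\emph{residuals}, sorted so that the display rules below are well formed. The
calculus $\DLE$ derives sequents $\Pi\vdash\Sigma$ as follows.

\begin{itemize}
\item Axioms: $p\vdash p$, \ $\ATOP\vdash\top$, \ and $\bot\vdash\ABOT$.
\item Display rules, applicable in both directions:
\[
\frac{\FH(\ov\Upsilon)\vdash\Sigma}
     {\Upsilon_i\vdash^{\ep_f(i)}f^\sharp_i(\ov\Upsilon)[\Sigma]_i}
\qquad
\frac{\Pi\vdash\GC(\ov\Upsilon)}
     {g^\flat_i(\ov\Upsilon)[\Pi]_i\vdash^{\ep_g(i)}\Upsilon_i}
\]
\item Weakening and Cut:
\[
\frac{\ATOP\vdash\Sigma}{\Pi\vdash\Sigma}\qquad
\frac{\Pi\vdash\ABOT}{\Pi\vdash\Sigma}\qquad
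\frac{\Pi\vdash\varphi\quad\varphi\vdash\Sigma}{\Pi\vdash\Sigma}
\]
\item Invertible logical rules:
\begin{gather*}
\frac{\FH(\ov\varphi)\vdash\Sigma}{f(\ov\varphi)\vdash\Sigma}\,f_L\qquad
\frac{\Pi\vdash\GC(\ov\varphi)}{\Pi\vdash g(\ov\varphi)}\,g_R\qquad
\frac{\ATOP\vdash\Sigma}{\top\vdash\Sigma}\,\top_L\qquad
\frac{\Pi\vdash\ABOT}{\Pi\vdash\bot}\,\bot_R\\[1ex]
\frac{\varphi_1\vdash\Sigma\quad\varphi_2\vdash\Sigma}
     {\varphi_1\vee\varphi_2\vdash\Sigma}\,{\vee_L}\qquad
\frac{\Pi\vdash\varphi_1\quad\Pi\vdash\varphi_2}
     {\Pi\vdash\varphi_1\wedge\varphi_2}\,{\wedge_R}
\end{gather*}
\item Other logical rules, with $k\in\{1,2\}$:
\begin{gather*}
\frac{\varphi_k\vdash\Sigma}{\varphi_1\wedge\varphi_2\vdash\Sigma}\,{\wedge_{L_k}}\qquad
\frac{\Pi\vdash\varphi_k}{\Pi\vdash\varphi_1\vee\varphi_2}\,{\vee_{R_k}}\\[1ex]
\frac{(\Upsilon_i\vdash^{\ep_f(i)}\varphi_i)_{1\leq i\leq n_f}}
     {\FH(\ov\Upsilon)\vdash f(\ov\varphi)}\,f_R\qquad
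\frac{(\varphi_i\vdash^{\ep_g(i)}\Upsilon_i)_{1\leq i\leq n_g}}
     {g(\ov\varphi)\vdash\GC(\ov\Upsilon)}\,g_L
\end{gather*}
\end{itemize}

In a complete LE, we interpret $\ATOP,\ABOT,\FH,\GC$ as $\top,\bot,f,g$. The
residuals are interpreted as the coordinatewise adjoints of $f$ and $g$, so that
the two sequents in a display rule are equivalent. A sequent is \emph{valid} if
$\Pi\leq\Sigma$ under every assignment in every complete LE. Each rule above
preserves truth under a fixed assignment, so derivable sequents are valid.

\section{The refutation display calculi}\label{sec:calc}

Sign the generation tree of a residual-free structure, including the nodes
inside its formulas, as follows. The root has sign $+$ in precedent position and
$-$ in succedent position. The sign changes from parent to child exactly at the
coordinates of order-type $\partial$.

\begin{definition}\label{def:reduct}
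A node is \emph{exposed} if each of its proper ancestors has the form $+f$,
$+\FH$, $-g$ or $-\GC$, with $f\in\cF$ and $g\in\cG$. A structure is
\emph{branching} if it has an exposed node $+\vee$ or $-\wedge$. A \emph{reduct}
of a structure is obtained by replacing the subformula at one exposed node
$+\wedge$ or $-\vee$ by one of its two immediate subformulas.
\end{definition}

The calculus $\DLEr$ derives \emph{antisequents} $\Pi\nvdash\Sigma$. We sort the
rules of \cite[Section 3]{DGPPS} into four groups.

\begin{itemize}
\item \emph{Display rules}: those of $\DLE$, with $\nvdash$ for $\vdash$.

\item \emph{Decomposition rules}: $f_L$, $g_R$, $\top_L$ and $\bot_R$, with
$\nvdash$ for $\vdash$, and
\[
\frac{\varphi_k\nvdash\Sigma}{\varphi_1\vee\varphi_2\nvdash\Sigma}\,{\vee_{L_k}}
\qquad
\frac{\Pi\nvdash\varphi_k}{\Pi\nvdash\varphi_1\wedge\varphi_2}\,{\wedge_{R_k}}
\]

\item \emph{Head rules}. The conclusion $\Pi\nvdash\Sigma$ is residual-free, is
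not of the form $p\nvdash p$, and has one of the shapes in the following table.
The entries are the names of the eighteen rules in \cite{DGPPS}.
\[
\renewcommand{\arraystretch}{1.3}\setlength{\arraycolsep}{7pt}
\begin{array}{c|cccc}
\Pi\ \backslash\ \Sigma & \ABOT & q & f'(\ov\varphi) & \GC(\ov{\Upsilon'})\\ \hline
\ATOP & \mathrm{Ax1} & \mathrm{Ax3} & \ATOP f & \ATOP\GC\\
p & \mathrm{Ax2} & \mathrm{Ax4} & pf & p\GC\\
g'(\ov\psi) & g\ABOT & gp & gf & g_L,\ g_L^{\neq}\\
\FH(\ov\Upsilon) & \FH\ABOT & \FH p & f_R,\ f_R^{\neq} & \FH\GC
\end{array}
\]
Here $f,f'\in\cF$ and $g,g'\in\cG$. The premises are exactly the following.
\begin{itemize}
\item[(a)] If $\Pi=\FH(\ov\Upsilon)$: the antisequents
$\Upsilon_i\nvdash^{\ep_f(i)}\ABOT^{\ep_f(i)}$ for all $i$. If moreover
$\Sigma=f(\ov\varphi)$ with the same $f$, also
$\Upsilon_j\nvdash^{\ep_f(j)}\varphi_j$ for one $j\in\{1,\ldots,n_f\}$.
\item[(b)] If $\Sigma=\GC(\ov{\Upsilon'})$: the antisequents
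$\ATOP^{\ep_g(i)}\nvdash^{\ep_g(i)}\Upsilon'_i$ for all $i$. If moreover
$\Pi=g(\ov\psi)$ with the same $g$, also
$\psi_j\nvdash^{\ep_g(j)}\Upsilon'_j$ for one $j\in\{1,\ldots,n_g\}$.
\end{itemize}

\item \emph{Whitman rules}. For $\Pi$ and $\Sigma$ residual-free and not
branching:
\begin{gather*}
\frac{\varphi\nvdash\Sigma\qquad\psi\nvdash\Sigma\qquad
(\varphi\wedge\psi\nvdash\Sigma'\mid\Sigma'\text{ a reduct of }\Sigma)}
{\varphi\wedge\psi\nvdash\Sigma}\,{\wedge_L}\\[1ex]
\frac{\Pi\nvdash\varphi\qquad\Pi\nvdash\psi\qquad
(\Pi'\nvdash\varphi\vee\psi\mid\Pi'\text{ a reduct of }\Pi)}
{\Pi\nvdash\varphi\vee\psi}\,{\vee_R}
\end{gather*}
\end{itemize}

We call $\Pi\nvdash\Sigma$ \emph{correct} if $\Pi\vdash\Sigma$ is invalid. A rule
is \emph{sound} if it leads from correct premises to a correct conclusion.

\begin{remark}\label{rem:reading}
We have made two conventions explicit. First, $p\neq q$ in Ax4. Second, the
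premises of the Whitman rules are indexed in \cite{DGPPS} by families of
occurrences of $+\wedge$ and $-\vee$, and we take these to be all the exposed
occurrences. Taking only those that are whole substructures would be unsound.
Indeed, let $g\in\cG$ have order-type $(1)$ and let
$\Sigma=g((p\wedge q)\vee r)$, which is not branching. Both $g(p)\vdash\Sigma$
and $g(q)\vdash\Sigma$ fail in the two-element lattice with $g$ the identity, yet
$g(p)\wedge g(q)\vdash\Sigma$ is valid.

Alternatively, one may keep to substructures and allow the Whitman rules only
when no substructure is a formula with root $+f$ or $-g$. These instances are
among ours, and they are the only ones used for completeness, both in
\cite{DGPPS} and below. So our theorems hold for that version too.
\end{remark}

\section{Soundness and completeness}\label{sec:main}

LEs form a variety. Let $\bF$ be the free LE on the atoms. In inequalities, a
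formula stands for its value in $\bF$, and a residual-free structure stands for
the formula obtained by erasing its accents. By Lemma~\ref{lem:embed}, a
residual-free sequent $\Pi\vdash\Sigma$ is valid iff it holds in all LEs, that
is, iff $\Pi\leq\Sigma$ in $\bF$.

We shall twice build an LE $\bB$ of pairs $\pr{a}{s}$, with $a\in\bF$ and
$s\in 2=\{0,1\}$, whose first projection is a homomorphism. If a homomorphism
$v\colon\bF\to\bB$ sends each atom $p$ to $\pr{p}{0}$ or $\pr{p}{1}$, then the
first coordinate of $v(a)$ is $a$ for every $a\in\bF$. Both times, the operations
have the form
\begin{equation}\label{eq:lift}
h(\pr{a_1}{s_1},\ldots,\pr{a_n}{s_n})=\pr{h(\ov a)}{\chi_h(\ov a)}
\end{equation}
for maps $\chi_h\colon\bF^{n_h}\to 2$. Unless otherwise specified, $\chi_h$ takes
its \emph{default} value: constantly $0$ for $h\in\cF$, and constantly $1$ for
$h\in\cG$.

\begin{lemma}\label{lem:head}
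The head rules are sound.
\end{lemma}
\begin{proof}
Take a head rule with correct premises and conclusion $\Pi\nvdash\Sigma$. If
$\Pi=\FH(\ov\Upsilon)$, put $c_i=\bot^{\ep_f(i)}$, except that $c_j=\varphi_j$
when the extra premise in (a) is present. Define
\[
\chi_f(\ov a)=1\quad\text{iff}\quad a_i\nleq^{\ep_f(i)}c_i\text{ for all }i.
\]
This map preserves finite joins in each coordinate, since a join is below $c_i$
iff all its joinands are. The premises give $\chi_f(\ov\Upsilon)=1$. If
$\Sigma=f(\ov\varphi)$, then $\chi_f(\ov\varphi)=0$, because $c_j=\varphi_j$.
Dually, if $\Sigma=\GC(\ov{\Upsilon'})$, then (b) gives a map $\chi_g$ preserving
finite meets in each coordinate, with $\chi_g(\ov{\Upsilon'})=0$, and with
$\chi_g(\ov\psi)=1$ if $\Pi=g(\ov\psi)$.

Now (\ref{eq:lift}) makes the product lattice $\bF\times 2$ an LE. For an atom
$r$, let $v(r)=\pr{r}{1}$ if $\Pi$ is $r$, and $v(r)=\pr{r}{0}$ otherwise. For
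each of the four shapes of $\Pi$ we get $v(\Pi)=\pr{\Pi}{1}$, and for each of the
four shapes of $\Sigma$ we get $v(\Sigma)=\pr{\Sigma}{0}$. Hence
$\Pi\vdash\Sigma$ is invalid. \qed
\end{proof}

We next recall Day's doubling $\bF[I]$ of an interval $I=[u,w]$. Its elements are
the pairs $\pr{a}{s}$, where $\pr{a}{0}$ and $\pr{a}{1}$ are identified for
$a\notin I$. We put $\pr{a}{s}\leq\pr{b}{t}$ iff $a\leq b$ and, in case
$a,b\in I$, also $s\leq t$. As $I$ is convex, this is a partial order, and its
least element is $\pr{\bot}{0}$. Moreover,
\begin{equation}\label{eq:join}
\pr{a}{s}\vee\pr{b}{t}=\pr{a\vee b}{s\vee t}
\quad\text{if $(s=0$ or $u\leq a)$ and $(t=0$ or $u\leq b)$.}
\end{equation}
Indeed, the right-hand side is an upper bound. Let $\pr{d}{r}$ be another. Then
$a\vee b\leq d$; and if $d\in I$ and, say, $s=1$, then $u\leq a\leq d\leq w$, so
$a\in I$ and $r=1$. Every element can be written as (\ref{eq:join}) requires, and
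meets are dual. Thus $\bF[I]$ is a bounded lattice, the first projection is a
homomorphism, $a\mapsto\pr{a}{0}$ preserves finite joins, and
$a\mapsto\pr{a}{1}$ preserves finite meets.

\begin{lemma}\label{lem:whitman}
Let $\ep\in\{1,\partial\}$ and $b,c\in\bF$. Let $\alpha$ be a formula, signed $+$
if $\ep=1$ and $-$ if $\ep=\partial$, which is not branching. If
$\alpha\leq^\ep b\vee^\ep c$, then $\alpha\leq^\ep b$, or $\alpha\leq^\ep c$, or
$\alpha'\leq^\ep b\vee^\ep c$ for some reduct $\alpha'$ of $\alpha$.
\end{lemma}
\begin{proof}
We use induction on $\alpha$, for all $\ep,b,c$ simultaneously. We give the step
for $\ep=1$, the other being dual. Put $w=b\vee c$, and suppose that
$\alpha\leq w$ while all three alternatives fail. Then the interval
$I=[\alpha,w]$ contains none of $b$, $c$, $\bot$, and no reduct of $\alpha$.

Define operations on $\bF[I]$ by (\ref{eq:lift}), using the default maps with one
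exception: if $\alpha=f(\ov\alpha)$ with $f\in\cF$, then for this $f$ let
\[
\chi_f(\ov a)=1\quad\text{iff}\quad \alpha_i\leq^{\ep_f(i)}a_i\text{ for all }i.
\]
We claim that $\bF[I]$ is an LE. Only the exceptional $f$ needs checking. It
preserves empty joins because $\bot\notin I$. Fix $i$, put $\delta=\ep_f(i)$, and
let the tuples $\ov a,\ov x,\ov y$ agree outside coordinate $i$, with
$a_i=x_i\vee^\delta y_i$. Wherever $\chi_f$ is $1$, the value of $f$ is above
$\alpha$. So (\ref{eq:join}) applies, and we must show that
\[
\pr{f(\ov a)}{\chi_f(\ov x)\vee\chi_f(\ov y)}=\pr{f(\ov a)}{\chi_f(\ov a)}.
\]
This is clear if $f(\ov a)\notin I$, and follows from the monotonicity of
$\chi_f$ if $\chi_f(\ov a)=0$. Assume then that $f(\ov a)\in I$ and
$\chi_f(\ov a)=1$. The formula $\alpha_i$, with the sign given by $\delta$, is not
branching, and $\alpha_i\leq^\delta x_i\vee^\delta y_i$. No reduct $\beta$ of
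$\alpha_i$ satisfies $\beta\leq^\delta a_i$, since otherwise
$f(\ov\alpha)[\beta]_i$ would be a reduct of $\alpha$ with
\[
f(\ov\alpha)[\beta]_i\leq f(\ov a)\leq w.
\]
By the induction hypothesis, $\alpha_i\leq^\delta x_i$ or
$\alpha_i\leq^\delta y_i$. Hence $\chi_f(\ov x)\vee\chi_f(\ov y)=1$, which proves
the claim.

Let $v\colon\bF\to\bF[I]$ be the homomorphism with $v(p)=\pr{p}{1}$ for all atoms
$p$. Then $v(\alpha)=\pr{\alpha}{1}$. This holds by construction if $\alpha$ is an
atom, is $\top$, or has its main connective in $\cF\cup\cG$. If
$\alpha=\alpha_1\wedge\alpha_2$, the reducts $\alpha_k$ lie outside $I$, so
$v(\alpha)=\pr{\alpha_1}{1}\wedge\pr{\alpha_2}{1}=\pr{\alpha}{1}$. There is no
other case: $\alpha$ is not $\bot$, as $\bot\notin I$, and it is not a
disjunction, as it is not branching. On the other hand, $b,c\notin I$ gives
$v(w)=\pr{b}{0}\vee\pr{c}{0}=\pr{w}{0}$. So $\alpha\leq w$ yields
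$\pr{\alpha}{1}\leq\pr{w}{0}$, which is impossible since $\alpha,w\in I$. \qed
\end{proof}

\begin{theorem}\label{thm:sound}
For every signature, all rules of $\DLEr$ are sound with respect to complete LEs.
\end{theorem}
\begin{proof}
In a display or decomposition rule, with or without residuals, an assignment that
falsifies the sequent in the premise also falsifies the sequent in the
conclusion. Lemma~\ref{lem:head} covers the head rules. Erasing accents does not
change which nodes are exposed, so the soundness of $\vee_R$ and $\wedge_L$ is the
contrapositive of Lemma~\ref{lem:whitman}, for $\ep=1$ and $\ep=\partial$
respectively. \qed
\end{proof}

Call $\Pi\vdash\Sigma$ \emph{provable} if it has a cut-free derivation in $\DLE$,
and \emph{refutable} if $\DLEr$ derives $\Pi\nvdash\Sigma$.

\begin{theorem}\label{thm:complete}
Every residual-free sequent is provable or refutable. In particular, every
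residual-free sequent that is not derivable in $\DLE$ is refutable.
\end{theorem}
\begin{proof}
Let $S=(\Pi\vdash\Sigma)$ be residual-free and unprovable. We use induction on
its size, counting $1$ for each structural node and $2$ for each node of a
formula. Thus every smaller unprovable residual-free sequent is refutable.

A \emph{leaf} of $S$ is a maximal occurrence of a formula. Applying display rules
along the path to a leaf makes it the whole left side if its sign is $+$, and the
whole right side if its sign is $-$. These steps can be undone after the leaf has
been replaced by another structure. Hence the decomposition rules, and the
invertible logical rules, $\wedge_{L_k}$ and $\vee_{R_k}$ of $\DLE$, can be
applied directly at a leaf.

\smallskip\noindent
\emph{Case 1: some leaf has root $+f$, $-g$, $+\top$, $-\bot$, $+\vee$ or
$-\wedge$.} An invertible rule of $\DLE$, applied at that leaf, derives $S$ from
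one or two smaller residual-free sequents. One of them is unprovable, hence
refutable, and the matching decomposition rule refutes $S$.

\smallskip\noindent
\emph{Case 2: there is no such leaf, and $\Sigma$ is a disjunction or $\Pi$ is a
conjunction.} By duality, let $\Sigma=\varphi\vee\psi$. The only exposed nodes of
formulas are the roots of the leaves, so $\Pi$ is not branching. Consider
$\Pi\vdash\varphi$, $\Pi\vdash\psi$, and $\Pi'\vdash\Sigma$ for the reducts $\Pi'$
of $\Pi$. Each yields $S$ by $\vee_{R_k}$ or $\wedge_{L_k}$ at a leaf, so each is
unprovable. Being smaller, they are all refutable, and the Whitman rule $\vee_R$
refutes $S$.

\smallskip\noindent
\emph{Case 3: otherwise.} The axioms and weakening exclude $\Pi=\bot$,
$\Sigma=\top$ and $S=(p\vdash p)$. So $S$ has a shape in the table of head rules.
Suppose that $\Pi=\FH(\ov\Upsilon)$. No sequent
$\Upsilon_i\vdash^{\ep_f(i)}\ABOT^{\ep_f(i)}$ is provable, since weakening would
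give $\Upsilon_i\vdash^{\ep_f(i)}f^\sharp_i(\ov\Upsilon)[\Sigma]_i$, and a display
rule would give $S$. If moreover $\Sigma=f(\ov\varphi)$, then by the rule $f_R$ of
$\DLE$ there is a $j$ such that $\Upsilon_j\vdash^{\ep_f(j)}\varphi_j$ is
unprovable. All these sequents are smaller than $S$, so the premises required by
(a) are derivable. Dually, so are those required by (b), and a head rule refutes
$S$. \qed
\end{proof}

\begin{corollary}\label{cor:main}
For a residual-free sequent $S$, the following are equivalent:
\textup{(i)} $S$ is invalid;
\textup{(ii)} $S$ is not derivable in $\DLE$;
\textup{(iii)} $S$ has no cut-free derivation in $\DLE$;
\textup{(iv)} $S$ is refutable.
These conditions are decidable, and hence so is $\mathbf{L}_{\mathrm{LE}}$.
\end{corollary}
\begin{proof}
Derivable sequents are valid, so (i) implies (ii), which trivially implies (iii).
Theorem~\ref{thm:complete} leads from (iii) to (iv), and Theorem~\ref{thm:sound}
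from (iv) to (i). In particular, no residual-free sequent is both provable and
refutable. Each case in the proof of Theorem~\ref{thm:complete} therefore
determines whether $S$ is provable from the answers for finitely many smaller
sequents, which can be read off $S$. This is a terminating decision procedure.
Finally, sequents of formulas are residual-free, and by Lemma~\ref{lem:embed} the
valid ones form $\mathbf{L}_{\mathrm{LE}}$. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}

The nontrivial rules of $\DLEr$ express two properties of the free LE, and each
is proved by adjoining one bit to its elements. In fact $\bF\times 2$ is itself
the doubling of $[\bot,\top]$. Completeness and cut admissibility for $\DLE$ are
inputs to the argument of \cite{DGPPS}; here, for residual-free sequents, they
come out as part of Corollary~\ref{cor:main}.

The method also suggests an approach to the axiomatic extensions proposed as
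future work in \cite{DGPPS}. The two constructions use freeness only to obtain the
homomorphism $v$. For a subvariety of LEs, the question is thus whether the maps
$\chi_h$ can be chosen so that the doubled algebra stays in the subvariety. We
leave this question open.

\end{document}
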